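# The Optimal Rate of Quantized Correlation-preserving Embeddings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the asymptotically smallest number of bits per signal with which a data-independent embedding can preserve all correlations among $L$ unit vectors in $\mathbb R^N$ to within $\epsilon$. Both signals of each pair are quantized, and the encoder and the pairwise decoder are arbitrary. The result holds as $\epsilon\to0$ and $L\to\infty$, at any relative speed, provided $N$ is at least a fixed multiple of $\epsilon^{-2}\ln L$. The optimal rate is the value of an explicit trade-off between the number of measurements and the bits spent on each. In high dimension it is $7.08\ldots\,\epsilon^{-2}\ln L$ bits, attained by vector quantization at $0.906\ldots$ bits per measurement. The lower bound holds even if only the signs of small correlations must be recovered. Its main ingredient is a sharp bound on the information shared by two separately quantized, weakly correlated Gaussian vectors.

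**Keywords:** Quantized embeddings, angle estimation, bit allocation, rate lower bounds

## 1. INTRODUCTION

A quantized embedding replaces each signal by a short codeword, so that two signals can be compared through their codewords alone. With $M$ measurements and $B$ bits for each, the rate is $R=MB$, and the designer must decide how to split it.

Boufounos [1] raised this question for embeddings that preserve angles, or equivalently correlations. He pointed out that the available guarantees were too loose to answer it, and studied it by simulation. Over the full range of angles, binary embeddings did best among the phase embeddings he tested. This leaves open both the right allocation and the best rate that any embedding can reach.

We answer both questions for additive error $\epsilon$ in the correlation. Define

$$
\frac1{M_0}=\frac1N+\frac{\epsilon^2}{4\ln L},\qquad
R_0=\min\left\{MB:\ 0<M\le N,\ B>0,\ M(1-4^{-B})^2\ge M_0\right\}. \tag{1}
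$$

Let $\epsilon\to0$ and $L\to\infty$, with $N\epsilon^2/\ln L$ bounded away from zero. We show that $(1+o(1))R_0$ bits per signal are necessary and sufficient for a data-independent embedding of $L$ signals. In particular, no nonlinear encoder improves on a random projection followed by a vector quantizer.

Most of the work is in the lower bound. A guarantee for $L^2$ pairs depends on events of probability about $L^{-2}$, which variance bounds do not see. One must rule out quantization cells shaped to cut off the tail of the error while leaving its variance large.

Section 2 gives the model and reviews earlier work. Section 3 constructs the embedding and states the matching bound, which Section 4 proves. Section 5 compares the result with phase embeddings and describes its limits.

## 2. BACKGROUND

### 2.1 Embeddings and Their Rates

An *embedding of rate $R$* is a random pair of measurable maps $(f,d)$, drawn independently of the signals. The encoder $f$ maps the unit sphere of $\mathbb R^N$ to a set of at most $2^R$ codewords. The decoder $d$ maps two codewords to a real number. Fix $p\in(0,1)$. The embedding is *$(L,\epsilon)$-accurate* if, for every set $\mathcal S$ of at most $L$ unit vectors, with probability at least $p$,

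$$
|d(f(x),f(x'))-\langle x,x'\rangle|\le\epsilon\quad\text{for all }x,x'\in\mathcal S. \tag{2}
$$

Our results concern the regime

$$
\epsilon\to0,\qquad L\to\infty,\qquad N\ge\alpha\,\epsilon^{-2}\ln L\ \text{ for a fixed }\alpha>0. \tag{3}
$$

The order $\epsilon^{-2}\ln L$ is well understood. Signs of Gaussian projections attain it [1,2], and matching lower bounds are known for binary embeddings [3,4]. For data-dependent sketches, the size is known up to constant factors [5,6]. These results cannot rank allocations whose rates have the same order. Particular scalar quantizers are compared in [7,8]. For unquantized linear maps, the sharp dimension is known [9].

### 2.2 Quantized Gaussian Vectors

The function $(1-e^{-2b})^2$ is first convex and then concave. Its ratio to $b$ is largest at $b_*=B_*\ln2$, where $B_*=0.9063\ldots$ Its least concave majorant is

$$
j(b)=\max_{0<t\le1}t\,(1-e^{-2b/t})^2 .
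$$

This is continuous, strictly increasing and less than 1. By (1), $Nj(R_0\ln2/N)=M_0$.

The closest earlier work is by Ordentlich and Polyanskiy [10], who found this function and the value $B_*$. They show that $N(1-j(b))$ is the optimal mean-square error for the inner product of two independent Gaussian vectors, each quantized to $bN$ nats. Our construction follows their pattern of rotating, discarding coordinates and vector quantizing, and Lemma 4.3 adapts their entropy bound. Their converse does not yield (1). It concerns mean-square error for independent signals, where for large $N$ the estimate 0 is already accurate.

Hadar, Liu, Polyanskiy and Shayevitz [11] found the minimax mean-square error for a Gaussian correlation when the decoder holds one vector exactly. We borrow their device of shifting a correlation by adding a common component.

### 2.3 Notation and Tools

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Information is measured in nats, and $\gamma=\mathcal N(0,I)$. The abbreviation w.h.p. means with probability tending to one.

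For $A\succeq0$, an *observation of $Y$ at strength $A$* is $\theta_A=AY+Z$, with independent $Z\sim\mathcal N(0,A)$. Strength $s$ means $A=sI$. Strengths of independent observations add. We have $I(Y;\theta_A)\le\frac12\operatorname{tr}(A\operatorname{Cov}Y)$ and, by [12],

$$
\frac{d}{ds}I(Y;\theta_s)=\tfrac12E\,|Y-E[Y\mid\theta_s]|^2. \tag{4}
$$

Talagrand's inequality [13] bounds the Wasserstein distance:

$$
W_2^2(P,\mathcal N(0,TI))\le2T\,D(P\,\|\,\mathcal N(0,TI)). \tag{5}
$$

Call $\xi$ *subgaussian* if $Ee^{\langle w,\xi\rangle}\le e^{|w|^2/2}$ for all $w$. Every conditional mean of a standard Gaussian vector is subgaussian. For such $\xi$, and fixed $z$ and $C\succeq0$, the Chernoff bound and [14] give

$$
P\big(|\langle\xi,z\rangle|>\sqrt{2a}\,|z|\big)\le2e^{-a},\qquad
P\big(\xi^TC\xi>2\operatorname{tr}C+3a\|C\|\big)\le e^{-a}. \tag{6}
$$

The *information density* $i(U;V)$ is the logarithm of the density of the joint law with respect to the product $P_\perp$ of its marginals. It obeys the chain rule, and

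$$
P(F\cap\{i\le a\})\le e^aP_\perp(F),\qquad P(i<-a)\le e^{-a}. \tag{7}
$$

## 3. OPTIMAL QUANTIZED EMBEDDINGS

### 3.1 Spherical Embeddings

A phase measurement keeps the direction of a two-dimensional projection. We keep the direction of an $M$-dimensional projection and quantize it as a whole.

Fix a small $\kappa>0$. Let $(M,B)$ solve (1) with $M_0$ replaced by $(1+\kappa)M_0$, and round $M$ up. Under (3), $M\epsilon^2=\Theta(\ln L)$, $B=\Theta(1)$ and $MB\le(1+O(\kappa))R_0$. Put

$$
\lambda=1-4^{-B},\qquad\beta^2=(1-\lambda)/\lambda .
$$

Let $\Pi$ be the projection onto a uniformly random $M$-dimensional subspace, and draw a list of independent uniform unit vectors in that subspace. The encoder computes $z=\Pi x/|\Pi x|$ and outputs the index of the first listed vector $u$ in the cap $\{\langle u,z\rangle\ge\sqrt\lambda\}$. The decoder outputs 1 if the two indices agree, and $\langle u,u'\rangle/\lambda$ otherwise.

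Call an event *negligible* if its probability is $O(L^{-3})$. A coordinate of a uniform unit vector has density proportional to $(1-t^2)^{(M-3)/2}$. Hence the cap has measure $2^{-MB-o(M)}$, and a list of length $2^{MB+o(M)}$ makes encoding failure negligible. The same density gives, for $u$ uniform on the cap,

$$
P\big(\langle u,z\rangle\ge\sqrt\lambda+t\big)\le e^{-(M-3)\sqrt\lambda\,t}. \tag{8}
$$

Fix $x,x'$ with correlation $\rho$, and a plane containing them. Let $E$ be the $2\times2$ compression of $(N/M)\Pi-I$ to that plane. Outside a negligible event, $\|E\|=O(\epsilon)$, by the usual concentration bound for random projections [15]. Expanding $\tilde\rho=\langle z,z'\rangle$ in $E$ gives

$$
\begin{aligned}
\tilde\rho&=\rho+x^TEx'-\tfrac\rho2\big(x^TEx+x'^TEx'\big)+O(\epsilon^2)\\
&=\rho+(1-\rho^2)\tfrac NM\langle\Pi e,e'\rangle+O(\epsilon^2).
\end{aligned} \tag{9}
$$

Here $e,e'$ are orthonormal vectors in the plane, at $45^\circ$ to the bisector of $x$ and $x'$.

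Suppose first that the indices agree. The intersection of the two caps lies in a cap around the midpoint of $z$ and $z'$, with threshold at least $\sqrt\lambda\,(1+(1-\tilde\rho)/4)$. By (8), agreement is negligible unless $1-\tilde\rho=O(\epsilon^2)$. In that case (9) gives $1-\rho=O(\epsilon^2)$, so the output 1 is accurate.

On the event that the indices differ, the law of $(u,u')$ is at most twice the product of the uniform laws on the two caps. To see this, consider separately which index comes first. We may therefore work with the product law. By (8), outside a negligible event,

$$
u=\sqrt\lambda\,(z+\beta\xi)+O(\epsilon^2),\qquad u'=\sqrt\lambda\,(z'+\beta\xi')+O(\epsilon^2),
$$

where $\xi\perp z$ and $\xi'\perp z'$ are independent uniform unit vectors in the subspace. Up to $O(\epsilon^2)$, the decoding error is

$$
(1-\rho^2)\tfrac NM\langle\Pi e,e'\rangle+\beta\langle\xi,z'\rangle+\beta\langle\xi',z+\beta\xi\rangle. \tag{10}
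$$

A uniform unit vector $\zeta\in\mathbb R^n$ satisfies $Ee^{\langle w,\zeta\rangle}\le e^{|w|^2/2n}$. Given $a=|\Pi e|^2$, the vector $\Pi e-ae$ is uniform on the sphere of radius $\sqrt{a(1-a)}$ in $e^\perp$. Reveal $a,\Pi,\xi,\xi'$ in this order. The terms of (10) then have conditional moment generating functions bounded by those of centered Gaussians with variances

$$
\frac{(1-\rho^2)^2N^2a(1-a)}{M^2(N-1)},\qquad
\frac{\beta^2(1-\tilde\rho^2)}{M-1},\qquad
\frac{\beta^2\big(1+\beta^2-(\tilde\rho+\beta\langle\xi,z'\rangle)^2\big)}{M-1}.
$$

Outside a negligible event these sum to $\sigma^2(\rho)+O(\epsilon/M)$, where

$$
\sigma^2(\rho)=\frac{(1-\rho^2+\beta^2)^2}{M}-\frac{(1-\rho^2)^2}{N}
\le\sigma^2(0)=\frac1{M\lambda^2}-\frac1N\le\frac{\epsilon^2}{4(1+\kappa)\ln L}.
$$

The martingale Chernoff bound shows that the error exceeds $\epsilon$ with probability at most $L^{-2-2\kappa+o(1)}$. A union bound gives (2) w.h.p.

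The same calculation controls angles. If $N\epsilon^2/\ln L\to\infty$, then $B=B_*$ and $\beta^2=0.3979\ldots<\sin0.41$. For $\rho=\cos\vartheta$ with $\sin\vartheta\ge\beta^2$, we have

$$
(\sin^2\vartheta+\beta^2)^2\le(1+\beta^2)^2\sin^2\vartheta .
$$

Thus $\sigma(\rho)\le(1+o(1))\,\sigma(0)\sin\vartheta$, and the factor $\sin\vartheta$ cancels the derivative of $\arccos$. Letting $\kappa\to0$, we obtain the following.

**Theorem 3.1.** *Under (3), there are $(L,\epsilon)$-accurate embeddings of rate $(1+o(1))R_0$. If also $N\epsilon^2/\ln L\to\infty$, the same rate suffices to estimate, to within $\epsilon$ radians, every angle in $\mathcal S$ that lies in $[0.41,\pi-0.41]$.*

### 3.2 The Rate Limit

No embedding does better, even on an easier task. Say that $(f,d)$ *errs* on a pair if

$$
\epsilon<|\langle x,x'\rangle|\le2\epsilon\quad\text{and}\quad\langle x,x'\rangle\cdot d(f(x),f(x'))\le0.
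$$

Either guarantee in Theorem 3.1 excludes such errors.

**Theorem 3.2.** *Assume (3) and fix $p>0$. Suppose that, for every set of at most $L$ unit vectors, an embedding errs on none of its pairs with probability at least $p$. Then its rate is at least $(1-o(1))R_0$.*

The optimal allocation therefore has two regimes.

- If $N\ge1.954\ldots M_0$, take $M=1.954\ldots M_0$ and $B=B_*$. The rate is $1.771\ldots M_0$.
- Otherwise take $M=N$ and $B=-\frac12\log_2\big(1-\sqrt{M_0/N}\big)$.

## 4. PROOF OF THE RATE LIMIT

We first bound the exponential moments of an arbitrary quantization cell from below. This limits the information shared by two codewords. We then use that limit to construct a set of signals on which the embedding errs.

### 4.1 Exponential Moments of a Cell

A large covariance does not imply large exponential moments, since a cell may consist of a few distant points. We use the covariance that remains after a weak Gaussian observation. Decomposing a measure by such an observation is an idea from stochastic localization [16].

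The directions we need are conditional means of the other signal, and these need not be Gaussian. The first lemma shows that they become nearly Gaussian when enough noise is added.

**Lemma 4.1.** *Let $Ee^{\langle w,\xi\rangle}\le Ke^{|w|^2/2}$ for all $w$, and let $\Sigma=E\xi\xi^T\preceq KI$. For $T\ge2K$, let $G\sim\mathcal N(0,TI-\Sigma)$ be independent of $\xi$. Then*

$$
W_2^2\big(G+\xi,\mathcal N(0,TI)\big)\le2K^2N/T+2\ln K.
$$

*Proof.* The Gibbs variational principle gives $|E_Q\xi|^2\le2D(Q\|P_\xi)+2\ln K$ for every law $Q$. Applied to the posteriors of $\xi$, it yields

$$
E\,|E[\xi\mid\theta_s]|^2\le s\operatorname{tr}\Sigma+2\ln K.
$$

By (4),

$$
I(\xi;G+\xi)\ge I(\xi;\theta_{1/T})\ge\frac{\operatorname{tr}\Sigma}{2T}-\frac{\operatorname{tr}\Sigma}{4T^2}-\frac{\ln K}{T}.
$$

The divergence of $G+\xi$ from $\mathcal N(0,TI)$ equals $-\frac12\ln\det(I-\Sigma/T)-I(\xi;G+\xi)$. Its first term is at most $\operatorname{tr}\Sigma/(2T)+\operatorname{tr}\Sigma^2/(2T^2)$. Now apply (5). ∎

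**Lemma 4.2.** *Fix $K\ge1$ and $0<\eta\le1$. Let $\rho\to0$ and $T=|\rho|^{-1/2}$. Let $Y\sim\nu$ have all exponential moments, mean $\bar y$ and covariance $C$. Put $H=E\operatorname{Cov}(Y\mid\theta_\eta)$.*

*Let $\xi$ be a square-integrable random vector, let $0\preceq\Sigma\preceq KI$, and let $G\sim\mathcal N(0,TI-\Sigma)$ be independent of $\xi$. Put $\omega=W_2(G+\xi,\mathcal N(0,TI))$. Then*

$$
E\ln\int e^{\rho\langle\xi,y-\bar y\rangle}\nu(dy)\ \ge\ \frac{\rho^2}{2}\Big(E\,\xi^TH\xi-\frac{3\omega^2}{\eta}-o(1)\operatorname{tr}C\Big),
$$

*where $o(1)$ depends only on $\rho$, $K$ and $\eta$.*

*Proof.* Assume $\bar y=0$, and write

$$
\Lambda_A(\theta)=\ln\int e^{\langle\theta,y\rangle-y^TAy/2}\nu(dy),\qquad H_A=E\operatorname{Cov}(Y\mid\theta_A).
$$

The matrices $H_A$ decrease as $A$ increases, and $H_s\preceq I/s$. Also

$$
E\Lambda_A(\theta_A)=\tfrac12\operatorname{tr}(AC)-I(Y;\theta_A). \tag{11}
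$$

By the pigeonhole principle, some $s\in[\eta/2,\eta]$ satisfies $\operatorname{tr}(H_{s-K\rho^2}-H_s)\le o(1)\operatorname{tr}C$. Set $A=sI-\rho^2\Sigma$. Then

$$
\operatorname{tr}\big(\Sigma(H_A-H_s)\big)\le o(1)\operatorname{tr}C. \tag{12}
$$

Couple $G+\xi$ with $G'\sim\mathcal N(0,TI)$ so that $\Delta=G+\xi-G'$ has $E|\Delta|^2=\omega^2$. Independently draw $Y$ and $Z_0\sim\mathcal N(0,(s-\rho^2T)I)$. Then

$$
\theta_A=AY+Z_0+\rho G,\qquad\theta_s=sY+Z_0+\rho G'
$$

are observations at the stated strengths. The first is independent of $\xi$, and

$$
\theta_A+\rho\xi=\theta_s+\rho\Delta-\rho^2\Sigma Y.
$$

Since $\nu$ is the average of its posteriors, Jensen's inequality bounds the left side of the lemma below by

$$
E\big[\Lambda_A(\theta_A+\rho\xi)-\Lambda_A(\theta_A)\big]. \tag{13}
$$

Let $\hat y=E[Y\mid\theta_s]$. Jensen's inequality under the posterior given $\theta_s$ yields

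$$
E\big[\Lambda_A(\theta_A+\rho\xi)-\Lambda_s(\theta_s)\big]\ge\rho E\langle\Delta,\hat y\rangle-\rho^2\operatorname{tr}\big(\Sigma(C-H_s)\big)+\tfrac{\rho^2}2\operatorname{tr}(\Sigma C).
$$

By (11) and $I(Y;\theta_s)-I(Y;\theta_A)\le\frac{\rho^2}2\operatorname{tr}(\Sigma H_A)$,

$$
E\big[\Lambda_s(\theta_s)-\Lambda_A(\theta_A)\big]\ge\tfrac{\rho^2}2\operatorname{tr}\big(\Sigma(C-H_A)\big).
$$

Adding these and using (12), we find that (13) is at least

$$
\rho E\langle\Delta,\hat y\rangle+\tfrac{\rho^2}2\big(\operatorname{tr}(\Sigma H_s)-o(1)\operatorname{tr}C\big). \tag{14}
$$

To estimate the first term, let $Z=(Z_0+\rho G')/\sqrt s$ and $\psi(Z)=E[\hat y\mid Z]$. This function has mean zero, mean Jacobian $\sqrt sH_s$, and $E|\psi|^2\le\operatorname{tr}C$. The standard Gaussians $Z$ and $G'/\sqrt T$ have correlation $\tau=\rho\sqrt{T/s}$. Conditioning on $G'$ multiplies the degree-$k$ Hermite component of $\psi$ by $\tau^k$. Hence

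$$
E[\hat y\mid G']=\rho H_sG'+\chi,\qquad E|\chi|^2\le\tau^4\operatorname{tr}C.
$$

Expanding the quadratic form $H_s$ on both sides of $G'+\Delta=G+\xi$ gives

$$
2E\langle\Delta,H_sG'\rangle=E\,\xi^TH_s\xi-\operatorname{tr}(\Sigma H_s)-E\,\Delta^TH_s\Delta .
$$

Given $G'$, the vectors $\Delta$ and $\hat y$ are independent. Therefore

$$
\rho E\langle\Delta,\hat y\rangle\ge\frac{\rho^2}2\Big(E\,\xi^TH_s\xi-\operatorname{tr}(\Sigma H_s)-\frac{2\omega^2}\eta-\frac{4|\rho|^{1/2}}\eta\,\omega\sqrt{\operatorname{tr}C}\Big).
$$

Substitute in (14), and use $H_s\succeq H$ and $2\omega\sqrt{\operatorname{tr}C}\le\omega^2+\operatorname{tr}C$. ∎

### 4.2 Information Shared by Two Codewords

Fix $b>0$ and let $N\to\infty$. A *$b$-code* of a random vector is a function of it with at most $e^{bN+o(N)}$ values.

**Lemma 4.3.** *Let $U$ be a $b$-code of $X\sim\gamma$, and let $U^+=(U,\theta_\eta)$ with $0\le\eta\le1$. Put $m=E[X\mid U^+]$ and $C=\operatorname{Cov}(X\mid U^+)$. Let $Q$ be a law for $U^+$ whose density with respect to the true law is at most a constant $K$. Then, uniformly in $Q$,*

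$$
\|E_Q\,mm^T\|_F^2\le Nj(b+\eta)+o(N),\qquad\|I-E_QC\|_F^2\le Nj(b+\eta)+o(N).
$$

*Proof.* Extend $Q$ to $X$ using the true conditional law, and put $S=E_QXX^T$. For symmetric $A$, $\operatorname{Var}(X^TAX)=2\|A\|_F^2$. Cauchy–Schwarz then gives $\|S-I\|_F\le\sqrt{2K}$.

We have $i(X;U^+)=i(X;\theta_\eta)-\ln P(U\mid\theta_\eta)$. The first term has mean at most $\eta N/2$ and variance $O(N)$. The second exceeds the logarithm of the number of codewords by $a$ with probability at most $e^{-a}$. Since Gaussians maximize entropy for a given covariance,

$$
-\tfrac12\ln\det E_QC+\tfrac12(\operatorname{tr}S-N)\le E_Q\,i(X;U^+)\le(b+\eta)N+o(N).
$$

Let $c_k$ be the eigenvalues of $E_QC$. Because $E_QC\preceq S$, we have $\sum(c_k-1)_+^2\le2K$. Thus the numbers $t_k=(-\frac12\ln c_k)_+$ sum to at most $(b+\eta)N+o(N)$. By concavity of $j$,

$$
\sum(1-c_k)_+^2\le\sum j(t_k)\le Nj(b+\eta)+o(N).
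$$

This proves the second bound. The first follows from $E_Q\,mm^T=S-E_QC$. ∎

Let $P_\rho$ be the law of jointly Gaussian $X,Y\sim\gamma$ with $EXY^T=\rho I$. Then

$$
\ln\frac{dP_\rho}{dP_0}=-\frac N2\ln(1-\rho^2)+\frac{\rho\langle X,Y\rangle-\frac{\rho^2}2(|X|^2+|Y|^2)}{1-\rho^2}. \tag{15}
$$

**Theorem 4.4.** *Let $\rho\to0$ and $\rho^2N\to\infty$. Let $U$ and $V$ be $b$-codes of $X$ and $Y$. Under $P_\rho$, uniformly in the codes,*

$$
i(U;V)\le\tfrac12j(b)\rho^2N+o_P(\rho^2N).
$$

*Proof.* We first show that, for events $F$ determined by $(U,V)$,

$$
\liminf P_0(F)>0\quad\Longrightarrow\quad P_\rho(F)\ge e^{-(j(b)+o(1))\rho^2N/2}. \tag{16}
$$

Append to each code a bit indicating whether its input has squared norm at most $N+N^{3/4}$, and restrict $F$ to the event that both do. Then delete from $F$ the values $v$ with $P_0(F\mid V=v)<P_0(F)/2$. For some constant $K$, both $P_0(F)$ and every nonzero $P_0(F\mid V=v)$ are now at least $1/K$. By (15), after renaming $\rho/(1-\rho^2)$ as $\rho$, it suffices to prove

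$$
\ln E_0\big[e^{\rho\langle X,Y\rangle}\mid F\big]\ge\tfrac12\rho^2N\,(1-j(b)-o(1)). \tag{17}
$$

*Splitting the exponent.* Fix a small $\eta>0$. Let $U^+$ consist of $U$ and an observation of $X$ at some strength in $[0,\sqrt\eta]$. Write $m$ and $C$ for the mean and covariance of $X$ given $U^+$. Write $H$ and $H'$ for the matrices of Lemma 4.2 associated with the laws of $X$ given $U^+$ and of $Y$ given $V$. By the pigeonhole principle over multiples of $\eta$, the strength can be chosen so that

$$
E\operatorname{tr}(C-H)\le\sqrt\eta\,N. \tag{18}
$$

Put $m'=E[Y\mid V]$, and define the nonnegative convex functions

$$
\Phi(w)=\ln E[e^{\langle w,X-m\rangle}\mid U^+],\qquad\Psi(w)=\ln E[e^{\langle w,Y-m'\rangle}\mid V].
$$

Define a law $Q$ as follows. Draw $(U^+,V)$ from $P_0(\cdot\mid F)$. Then draw $Y$ from its law given $V$, reweighted by $e^{\rho\langle m,Y\rangle}$. By Jensen's inequality, the left side of (17) is at least

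$$
\rho E_Q\langle m,m'\rangle+E_Q\Psi(\rho m)+E_Q\Phi(\rho Y). \tag{19}
$$

Since $E_0\langle m,m'\rangle^2\le N$, the first term is $O(|\rho|\sqrt N)=o(\rho^2N)$.

Under $Q$, given $V=v$, the vector $m$ is a subgaussian vector conditioned on an event of probability at least $1/K$. It satisfies Lemma 4.1 with $\Sigma_v=E_Q[mm^T\mid V=v]$. Lemma 4.2 gives

$$
E_Q\Psi(\rho m)\ge\tfrac{\rho^2}2\big(E_Q\,m^TH'm-o(N)\big).
$$

For the last term of (19), convexity bounds the relative entropy of the reweighting by $\Psi(2\rho m)$. Jensen's inequality gives $E_0\Psi(2\rho m)\le2\rho^2N$. Therefore

$$
E_QD(Q_{Y\mid U^+}\|\gamma)\le\ln K+2K\rho^2N=o(N).
$$

By (5), $E_QW_2^2(Q_{Y\mid U^+},\gamma)=o(N)$. Apply Lemma 4.2 given $U^+$, with $\xi=Y$ and $\Sigma=I$. Since $\|H\|\le1/\eta$, replacing $Y$ by a Gaussian vector changes the quadratic form by $o(N)$ on average. Using (18),

$$
E_Q\Phi(\rho Y)\ge\tfrac{\rho^2}2\big(E_Q\operatorname{tr}H-o(N)\big)\ge\tfrac{\rho^2}2\big(N-E_Q|m|^2-K\sqrt\eta\,N-o(N)\big).
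$$

Thus (19) is at least

$$
\tfrac{\rho^2}2\Big(N-E_Q\operatorname{tr}\big(\Sigma_V(I-H')\big)-K\sqrt\eta\,N-o(N)\Big). \tag{20}
$$

*Bounding the trace.* The matrices $\Sigma_V$ and $H'$ both depend on $V$, so they cannot simply be averaged separately. Consider the operator $\mathcal T\varphi=N^{-1/2}E_0[mm^T\varphi(U^+)]$, from $L^2$ to matrices with the Frobenius norm. The kernel of $\mathcal T^*\mathcal T$ is $\langle m,\tilde m\rangle^2/N$, where $\tilde m$ is an independent copy of $m$. Hence the fourth powers of the singular values of $\mathcal T$ sum to

$$
N^{-2}E\langle m,\tilde m\rangle^4\le N^{-2}E_0\langle X,Y\rangle^4\le9.
$$

Each $\Sigma_v/\sqrt N$ is the image of a function of norm at most $\sqrt K$. So for any $\delta>0$, the values $v$ split into a number of classes depending only on $K$ and $\delta$, within which $\Sigma_v$ varies by at most $\delta\sqrt N$ in Frobenius norm.

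Discard the classes whose $Q$-probability is less than $\delta$ divided by the number of classes. In each remaining class, replace $\Sigma_v$ by one representative. Since $\|\Sigma_v\|\le K$ and $\|I-H'\|\le1/\eta$, this changes the mean trace by $O(K\delta N/\eta)$. Lemma 4.3 applies both to the representative and to the average of $I-H'$ over its class. By Cauchy–Schwarz, and because $\delta$ is arbitrary,

$$
E_Q\operatorname{tr}\big(\Sigma_V(I-H')\big)\le Nj(b+\sqrt\eta)+o(N).
$$

Substituting in (20) and letting $\eta\to0$ proves (17), and hence (16). The sequence of codes was arbitrary, so the estimate is uniform.

*Reversing the two measures.* Suppose that $P_\rho(F)\ge c>0$. Write

$$
X=\sqrt{|\rho|}\,W+\sqrt{1-|\rho|}\,X',\qquad Y=\operatorname{sign}(\rho)\sqrt{|\rho|}\,W+\sqrt{1-|\rho|}\,Y',
$$

with $W\sim\gamma$ independent of $(X',Y')$. Independent $X',Y'$ produce $P_\rho$, while correlation $-\rho/(1-|\rho|)$ produces $P_0$. For a set of values of $W$ of measure at least $c/2$, the conditional $P_\rho$-probability of $F$ is at least $c/2$. Applying (16) to $(X',Y')$ at those values gives

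$$
P_0(F)\ge e^{-(j(b)+o(1))\rho^2N/2}.
$$

For fixed $\kappa>0$, the event $F=\{i(U;V)>(j(b)+\kappa)\rho^2N/2\}$ has $P_0(F)\le e^{-(j(b)+\kappa)\rho^2N/2}$. Its $P_\rho$-probability must therefore tend to zero. ∎

### 4.3 A Set on Which the Embedding Errs

We now prove Theorem 3.2. Suppose that $R/R_0$ stays below a constant less than 1 along a sequence satisfying (3).

If $N\epsilon^2/\ln L\to\infty$ along a subsequence, restrict the signals to a subspace whose dimension is a large fixed multiple of $\epsilon^{-2}\ln L$. This changes $R_0$ by a factor arbitrarily close to 1. We may thus assume that $N\epsilon^2/\ln L\to\alpha'\in(0,\infty)$. Then $M_0/N\to4/(4+\alpha')$, so $R\ln2\le bN$ for a constant $b$ such that $j=j(b)$ satisfies $\alpha'j/(1-j)<4$.

Choose an integer $c$, and then $\eta\in(0,1/4)$, with

$$
c(1-\sqrt j)>2,\qquad\alpha'\Big(\frac{j}{2(1-j)}+3c\eta\Big)<2. \tag{21}
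$$

Let $n_0$ be a large integer depending only on $c$ and $\eta$. Put $h=\epsilon/n_0$ and $k_*=cn_0$.

Take independent standard Gaussian vectors $X,Y,\Gamma,\Gamma',Z_1,Z_2,\ldots$, and an independent $s$ uniform on $[0,\eta]$. Let $x$ and $y$ be the unit vectors in the directions of $\sqrt s\,\Gamma+X$ and $\sqrt s\,\Gamma'+Y$. Define

$$
W_k=h(X+Y)+\sqrt h\,Z_k,\qquad\mathcal D_k=(s,\Gamma,\Gamma',W_1,\ldots,W_k).
$$

Given $\mathcal D_k$, the vectors $X$ and $Y$ are jointly Gaussian. They have a common mean $\mu_k$, variance $v_k=(1+kh)/(1+2kh)$, and correlation $-kh/(1+kh)$. Let $P^k$ be the law of $(\mathcal D_k,X,Y)$ obtained by keeping these conditional marginals and making $X$ and $Y$ conditionally independent.

**Step 1. What the guarantee implies.** This step is a form of the mutual covering argument [17]. For $0\le l\le k_*$ and $\varsigma=\pm1$, form a *cluster* by drawing $\mathcal D_l$, then $n$ copies of $x$ and $n$ copies of $\varsigma y$, all conditionally independent. Take $\lceil\ln L\rceil$ independent clusters of each type $(l,\varsigma)$. We can choose $n=L^{1-o(1)}$ so that there are at most $L$ signals.

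Some realization of $(f,d)$ errs nowhere on this random set with probability at least $p$. Fix it. A single cluster then contains an error with probability at most $1-p^{1/\ln L}=o(1)$.

Unconditionally, $x$ and $y$ are independent and uniform. We can therefore fix $\varsigma$ so that $U=f(x)$ and $V=f(\varsigma y)$ satisfy

$$
P\big(\varsigma\,d(U,V)\le0\big)\ge\tfrac12. \tag{22}
$$

Call $(X,Y)$ *bad* if the embedding errs on $(x,\varsigma y)$. W.h.p. over $\mathcal D_l$, a cluster contains a bad pair with conditional probability less than $1/4$. Fix such a $\mathcal D_l$.

Call a value of $X$ or $Y$ *heavy* if it forms a bad pair with an independent partner with probability at least $1/n$. The heavy values on each side have probability less than $1/n$. Otherwise a bad pair would occur with probability at least $(1-1/e)^2>1/4$.

Let $t$ be the expected number of bad pairs in the cluster with no heavy member. Their number has second moment at most $3t+t^2$, so it is positive with probability at least $t/(3+t)$. Hence $t<1$.

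Let $\mathcal A_l$ be the event that $\mathcal D_l$ is as above and that $(X,Y)$ is bad with no heavy member. We have shown that

$$
P^l(\mathcal A_l)\le n^{-2},\qquad Q(\text{bad}\setminus\mathcal A_l)=o(1) \tag{23}
$$

for every law $Q$ with the same marginals for $(\mathcal D_l,X)$ and $(\mathcal D_l,Y)$ as $P^l$.

**Step 2. Resampling within the cells.** Define

$$
m_k=E[X\mid U,\mathcal D_k]-\mu_k,\qquad C_k=\operatorname{Cov}(X\mid U,\mathcal D_k),
$$

and define $m_k'$ and $C_k'$ in the same way from $Y$ and $V$. Given $\mathcal D_k$, both $m_k$ and $m'_k$ are subgaussian. Theorem 4.4, applied conditionally, gives

$$
i_k:=i(U;V\mid\mathcal D_k)\le\tfrac12j\,(kh)^2N+o_P(\epsilon^2N),\qquad k\le k_*. \tag{24}
$$

The random strength $s$ keeps the conditional means stable. Indeed, $\Gamma$ is equivalent to an observation of $\tilde X=(\sqrt s\,\Gamma+X)/\sqrt{1+s}$ at strength $s$. Even if $Y$ is revealed, $W_1,\ldots,W_{k_*+1}$ add strength at most $4c\epsilon$. The mean-square error of $\tilde X$ given $U$ and an observation is nonincreasing in the strength, and is at most $N$. Averaged over $s$, it therefore drops by at most $4c\epsilon N/\eta$. Rescaling to $X$, using orthogonality of martingale increments, and subtracting $\mu_k$, we get

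$$
\sum_{k=0}^{k_*}E|m_{k+1}-m_k|^2\le20c\epsilon N/\eta. \tag{25}
$$

Given $U$ and $\mathcal D_k$, the vector $W_{k+1}$ is equivalent to an observation of $X$ at strength at least $h/2$. It leaves expected variance at most $2/h$ along the top eigenvector of $C_k$. The rest of that variance moves the conditional mean. Consequently

$$
E\|C_k\|\le2/h+O(\epsilon N)=o(N). \tag{26}
$$

The same bounds hold for $m_k'$ and $C_k'$.

Now draw $X_k$ from the law of $X$ given $(U,\mathcal D_k)$, and independently draw $Y_k$ from the law of $Y$ given $(V,\mathcal D_k)$. Let $Q^k$ be the law of $(\mathcal D_k,X_k,Y_k)$. Resampling preserves both codewords and both conditional marginals, and

$$
dQ^k/dP^k=e^{i_k}.
$$

Put $q_k=\langle X_k,Y_k\rangle/N$. We claim that

$$
q_k=kh+\langle m_k,m_k'\rangle/N+o_P(\epsilon). \tag{27}
$$

First, $|\mu_k|^2=khN+o_P(\epsilon N)$. The inner products of $\mu_k$ with $X_k-\mu_k$ and $Y_k-\mu_k$ are $O_P(\sqrt N)=o_P(\epsilon N)$. Two terms remain:

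$$
\langle X_k-\mu_k-m_k,\ Y_k-\mu_k\rangle\quad\text{and}\quad\langle m_k,\ Y_k-\mu_k-m_k'\rangle .
$$

Each is conditionally centered, with variance $(Y_k-\mu_k)^TC_k(Y_k-\mu_k)$ and $m_k^TC_k'm_k$, respectively. Under $P^k$, given $\mathcal D_k$, the vector in each quadratic form is subgaussian and independent of the matrix. Apply (6) with $a=c^2\epsilon^2N$, and transfer the bound to $Q^k$ by (7) and (24). By (26), both variances are $O_P(N)+o_P(\epsilon^2N^2)$, which is $o_P(\epsilon^2N^2)$. This proves (27).

**Step 3. The correlation passes just above $\epsilon$.** By independence, $q_0=o_P(\epsilon)$. At the other end, $|m'_{k_*}|^2\le N+o_P(N)$. The first bound in (6), with (7) and (24), gives

$$
|\langle m_{k_*},m'_{k_*}\rangle|\le\sqrt j\,c\epsilon N+o_P(\epsilon N).
$$

By (21) and (27), $q_{k_*}>2\epsilon$ w.h.p.

It remains to exclude a jump between consecutive indices. Write

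$$
\langle m_{k+1},m'_{k+1}\rangle-\langle m_k,m_k'\rangle=\langle m_{k+1}-m_k,\ m'_{k+1}\rangle+\langle m_k,\ m'_{k+1}-m_k'\rangle. \tag{28}
$$

For the first term, condition on $\mathcal D_{k+1}$. The two factors are functions of $U$ and of $V$, and $i_{k+1}\le2hN$ w.h.p.

For the second, condition on $\mathcal D_k$. The factors are functions of $U$ and of $(V,W_{k+1})$. By the chain rule and (7),

$$
i(U;V,W_{k+1}\mid\mathcal D_k)\le i(X,Y;W_{k+1}\mid\mathcal D_k)+i_{k+1}+O_P(1).
$$

The Gaussian information density on the right has mean at most $hN$ and variance $O(hN)$. Thus the left side is also at most $2hN$ w.h.p.

Apply (6) with $a=4hN$, and then (7). W.h.p., the absolute value of (28) is at most

$$
3\sqrt{hN}\,\big(|m_{k+1}-m_k|+|m'_{k+1}-m'_k|\big).
$$

By (25) and Markov's inequality, with probability at least $0.9$ this is $O\big(\sqrt{c/(\eta n_0)}\big)\,\epsilon N$ for all $k$ simultaneously, with an absolute implied constant. For $n_0$ large enough, (27) then shows that every step $|q_{k+1}-q_k|$ is less than $\eta\epsilon$, with probability at least $0.9-o(1)$.

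Together with (22), this yields an index $k\le k_*$ for which the event

$$
\varsigma\,d(U,V)\le0,\qquad(1+2\eta)\epsilon\le q_k\le(1+3\eta)\epsilon \tag{29}
$$

has probability at least $0.3/k_*$. The cross terms involving $\Gamma$ and $\Gamma'$ are $O_P(\sqrt N)$, so the resampled unit vectors have correlation $q_k/(1+s)+o_P(\epsilon)$. On (29), apart from an event of probability $o(1)$, this lies in $(\epsilon,2\epsilon)$. The resampled pair is then bad.

**Step 4. Bad pairs are too likely.** Put $l=\min(k,n_0)$ and $r=(k-l)h$. Under $P^k$, given only $\mathcal D_l$, the pair is Gaussian with correlation $1-v_k/v_l=r+O(\epsilon^2)$. Let $\ell$ be the logarithm of its density with respect to $P^l$. Under $Q^k$ the marginals are unchanged, so (15) gives

$$
\ell=N\big(r(q_k-lh)-r^2/2\big)+o_P(\epsilon^2N).
$$

If $k\le n_0$, then $r=0$ and $kh\le\epsilon$. Otherwise $lh=\epsilon$ and $kh=\epsilon+r$, and completing the square shows that

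$$
j(\epsilon+r)^2-r^2\le\frac{j\epsilon^2}{1-j}.
$$

In both cases, (24) gives deterministic upper bounds for $i_k$ and $\ell$ that hold on (29), apart from probability $o(1)$, and whose sum is at most

$$
\epsilon^2N\Big(\frac j{2(1-j)}+3c\eta+o(1)\Big).
$$

By (21), this is at most $(2-\delta)\ln L$ for a constant $\delta>0$. Change measure from $Q^k$ to $P^k$, and then to $P^l$. By (23),

$$
\frac{0.3}{k_*}-o(1)\le L^{2-\delta}P^l(\mathcal A_l)\le L^{2-\delta}n^{-2}\longrightarrow0.
$$

Since $k_*$ is constant, this is a contradiction, and Theorem 3.2 follows. ∎

## 5. DISCUSSION

Formula (1) says that a measurement quantized optimally to $B$ bits is worth $(1-4^{-B})^2$ unquantized measurements. Each of the two signals contributes one factor. When $N\epsilon^2/\ln L\to\infty$, the optimal rate is $7.08\ldots\epsilon^{-2}\ln L$. For comparison, the guarantee for binary embeddings in [1] requires $\pi^2\epsilon^{-2}\ln L$ bits for an error of $\epsilon$ radians, about 39% more.

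The quantity $\|E\,mm^T\|_F^2$ in Lemma 4.3 is the Fisher information about the correlation at $\rho=0$ when both signals use the same quantizer. For one $B$-bit phase measurement, computing the centroids of the sectors gives $4/\pi^2$ when $B=1$. For $B\ge2$ it gives $\frac{\pi^2}8(\sin t/t)^4$, where $t=\pi2^{-B}$. Per bit, the values are as follows.

| Phase, $B=1$ | $B=2$ | $B=3$ | $B=4$ | $B=5$ | Optimum |
|---|---|---|---|---|---|
| 0.405 | 0.405 | 0.371 | 0.301 | 0.245 | 0.565 |

This is a local comparison and not a tail bound. It agrees with the experiments in [1], where one to three bits performed almost equally and finer phase quantization performed worse.

The results have three limits. They are asymptotic in $\epsilon$ and $L$. The encoder of Section 3.1 searches an exponentially long list. Finally, the sharp statement for error in the angle, as opposed to the correlation, excludes angles within $0.41$ of $0$ or $\pi$. The exact rate when only such nearly collinear pairs matter is not determined here.
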